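# An Optimal Search Framework for Locality-Sensitive Hashing

Claude

*Autonomous unpublished manuscript*

## Abstract

A Locality-Sensitive Hashing (LSH) scheme combines a hash family, with collision probabilities $p_1>p_2$, and a search framework that turns the family into an index. The standard frameworks, from E2LSH to LCCS-LSH, all have the exponent $\ln p_1/\ln p_2$. We ask what the best exponent is. We introduce a framework based on *soft collisions* that works with every family and every dataset and evaluates only $O(\log n)$ hash functions per query. For fixed $p_1$ and $p_2<1/2$, it achieves every exponent above

$$\rho^*=\ln\frac{1-2p_2+p_1p_2}{p_1(1-p_2)}\Big/\ln\frac{1-p_2}{p_2},$$

which is strictly smaller than $\ln p_1/\ln p_2$. The framework has a full space-time trade-off, which we prove optimal for all fixed $p_1>p_2$ in a model of data-dependent search graphs. The formula comes from a new extremal inequality. When $1/p_2$ is an integer, no family and no dataset is harder in this model than uniformly random strings over $1/p_2$ symbols, at any point of the trade-off. In that case $\rho^*$ is the exact exponent.

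## 1 Introduction

LSH [17] reduces approximate near neighbor search to two tasks. The first is to find a hash family under which close objects collide with probability at least $p_1$ and far objects with probability at most $p_2$. The second is to organize the hash values of $n$ objects for fast search. Tight bounds for the first task are known in several metrics [22]. Lei, Huang, Kankanhalli, and Tung [18] point out that the second task, the design of an *LSH-family-independent search framework*, has received much less attention. This paper studies the best space $n^{1+\rho_u}$ and query time $n^{\rho_q}$ that such a framework can guarantee from $p_1$ and $p_2$ alone.

**Prior Work.** Let $\rho_0=\ln p_1/\ln p_2$.

*Concatenating Frameworks.* The framework of Indyk and Motwani [17], used in E2LSH, has $\rho_u=\rho_q=\rho_0$. LCCS-LSH [18] concatenates consecutive symbols of one circular hash string and obtains $(\rho_u,\rho_q)=(\alpha\rho_0,\,1-\alpha(1-\rho_0))$ for $0\le\alpha\le1$. Sharing hash functions reduces their number to $O(\log^2n)$ but leaves the exponent unchanged [9, 11].

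*Collision Counting Frameworks.* C2LSH [15] counts collisions under $O(\log n)$ functions. Its index has near-linear size, but its worst-case query time is not sublinear. One can instead shrink each hash value to one bit [7] and apply a data-dependent Hamming index [2, 4]. This gives the exponent

$$\rho_1=\frac{1-p_1}{1+p_1-2p_2},$$

which beats $\rho_0$ for large $p_2$ and loses to it for small $p_2$. To our knowledge, no exponent below $\min(\rho_0,\rho_1)$ was known for arbitrary families.

**Our Method.** A hash table keeps the objects that show a given symbol and discards the others. We only raise the *weights* of these objects. The factor depends on how the current weight is spread over the symbols. Repeating this step produces a *Soft Collision Tree* (SCT). A query follows the branches on which its own score stays high and checks a few objects sampled at each node.

**Contributions.** Let $\rho^*$ be as in the abstract for $p_2<1/2$, and let $\rho^*=\rho_1$ for $p_2\ge1/2$. For equal exponents, our results read as follows.

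**Theorem 1.1.** *Fix $0<p_2<p_1<1$.*

1. *For every $\rho>\rho^*$, every $(R,cR,p_1,p_2)$-sensitive family yields a near neighbor index of size $O(n^{1+\rho})$. A query takes $O(n^\rho)$ expected time, $O(\log n)$ hash evaluations, and at most one distance computation.*
2. *We always have $\rho^*<\rho_0$. If $p_2<1/2$, then also $\rho^*<\rho_1$.*
3. *If $1/p_2$ is an integer or $p_2\ge1/2$, then no search graph scheme with description length $n^{o(1)}$ (Definition 5.6) achieves an exponent below $\rho^*$ for all such families.*

More generally, for each pair $(\rho_u,\rho_q)$ we identify a threshold $\Psi(p_2)$. Our scheme attains the pair if $p_1>\Psi(p_2)$ (Theorem 5.1). Search graphs cannot improve on both exponents if $p_1<\Psi(p_2)$ (Theorem 5.7). The threshold is a supremum over all alphabets and all distributions of hash values. Our central result, Theorem 5.3, evaluates it when $1/p_2$ is an integer or $p_2\ge1/2$, and bounds it otherwise. For fixed $p_1,p_2$, Theorem 1.1 also answers Christiani's question [9] of whether fewer than $\Theta(\log^2n)$ hash functions suffice.

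**Organization.** Section 2 gives the definitions. Section 3 develops the framework for strings, and Section 4 turns it into an LSH scheme. Section 5 computes the exponents and proves the lower bound. Sections 6 and 7 cover related work and remaining questions.

## 2 Preliminaries

### 2.1 Problem Settings

Let $\mathcal D$ be a database of $n$ objects in a space with metric $Dist$.

**Definition 2.1 ($(R,c)$-NNS).** Given a query $q$, return an object within distance $cR$ of $q$ whenever some object lies within distance $R$. Never return a farther object.

The query is independent of the random choices of the index. The numbers $0<p_2<p_1<1$ and $\rho_u,\rho_q>0$ are fixed, and hidden constants depend on them. We use the unit-cost real RAM. Index size excludes the objects and the sampled hash functions.

### 2.2 Locality-Sensitive Hashing

**Definition 2.2 (LSH Family).** A distribution $\mathcal H$ over hash functions is $(R,cR,p_1,p_2)$-sensitive if $\Pr[h(o)=h(q)]$ is at least $p_1$ when $Dist(o,q)\le R$, and at most $p_2$ when $Dist(o,q)>cR$.

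### 2.3 Hypercontractive Channels

A *channel* $P$ is the joint distribution of two symbols $X,Y$ from a finite alphabet. It models the hash values of an object and a nearby query. If its marginals are $\mu$ and $\nu$, put

$$agr(P)=\Pr[X=Y],\qquad col(P)=\sum_i\mu(i)\nu(i).$$

The channel is *$(a,b)$-hypercontractive* if, for all positive functions $F$ and $G$,

$$\mathbb E[F(X)^aG(Y)^b]\le(\mathbb EF(X))^a(\mathbb EG(Y))^b. \tag{1}$$

In the *symmetric channel* $N_{k,\theta}$, the symbol $X$ is uniform on $k$ values. With probability $\theta$ we set $Y=X$, and otherwise $Y$ is a fresh uniform symbol. We use three known results.

**Fact 2.3** ([21, Chapters 9 and 10]; for (iii), see also [23, 24]). *Let $0<a,b<1<a+b$.*

*(i) A product of $(a,b)$-hypercontractive channels is $(a,b)$-hypercontractive.*

*(ii) $N_{2,\theta}$ is $(a,b)$-hypercontractive for $\theta=\theta_{a,b}:=\sqrt{(1-a)(1-b)/(ab)}$.*

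*(iii) For $k\ge3$ and $a>1/2$, $N_{k,\theta}$ is $(a,a)$-hypercontractive for $\theta=\frac{\sinh((1-a)\ln(k-1))}{\sinh(a\ln(k-1))}$.*

**Definition 2.4 (Threshold).** Let $\Psi_{a,b}(p)$ be the supremum of $\sum_jt_j\,agr(P_j)$ over finite probability vectors $(t_j)$ and $(a,b)$-hypercontractive channels $P_j$ with $\sum_jt_j\,col(P_j)\le p$. Given $(\rho_u,\rho_q)$, put

$$a_b=(1-b)(1+\rho_u)+b\rho_q,\qquad \Psi(p)=\sup_{0\le b\le1}\Psi_{a_b,b}(p).$$

Note that $a_b+b>1$. We call $b$ *proper* if $a_b<1$ and $b<1$. A proper $b$ is positive.

**Lemma 2.5.** *Each $\Psi_{a_b,b}$ is concave and nondecreasing on $[0,1]$, and $\Psi_{a_b,b}(p)\ge p$. Equality holds if $b$ is not proper. Moreover, $\Psi(p+\varepsilon)\le(1+\varepsilon/p)\Psi(p)$.*

*Proof.* Concavity and monotonicity follow from the definition. Channels with constant $X$ and $Y$, equal or different, give $\Psi_{a_b,b}(p)\ge p$. The last claim holds for every nonnegative concave function, and hence for the supremum.

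Let $P$ satisfy (1) for an improper $b$. If $a_b>1$, taking $G=1$ shows that $X$ is constant. If $a_b=1$, expand (1) to first order at $G=1+\delta\mathbf 1_i$ and let $F\to\mathbf 1_i$. This gives $P(i,i)\le\mu(i)\nu(i)$. The case $b=1$ is symmetric. In all cases $agr(P)\le col(P)$. ∎

## 3 The Soft Collision Search Framework

In this section we solve a search problem on strings. Section 3.1 constructs the reweighting step, and Section 3.2 builds the tree.

### 3.1 Definition of Soft Collisions

Fix a finite alphabet $\Sigma$. For $T,Q\in\Sigma^m$, let $sim(T,Q)$ be the fraction of positions $i$ with $T[i]=Q[i]$.

**Definition 3.1 (Gap Collision Search).** Preprocess a collection $\mathcal T$ of $n$ strings. Given $Q$ such that $sim(T^*,Q)\ge p_1$ for some $T^*\in\mathcal T$, return $T\in\mathcal T$ with $sim(T,Q)>p_2$.

Throughout this section we assume $p_1>\Psi(p_2)$. By Lemma 2.5, we can fix $\varepsilon>0$ with $p_1>\Psi(p_2+\varepsilon)+\varepsilon$.

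A *soft collision* consists of a position $i$ and positive functions $F,G$ on $\Sigma$. It multiplies the weight of each string $T$ by $F(T[i])$ and the score of the query by $G(Q[i])$.

**Example.** A bucket of a hash table is the limiting case in which $F$ and $G$ vanish outside one symbol. On uniform strings over $k\ge3$ symbols, a better choice at $\rho_u=\rho_q$ is to favor that symbol by the finite factor $(k-1)^2$. See Corollary 5.4. △

**Lemma 3.2.** *There are constants $J,C\ge1$ and $\eta>0$, and $J$ randomized rules, with the following properties. Given a probability distribution $w$ on strings, each rule outputs a soft collision $(i,F,G)$ in time $O(|\mathrm{supp}\,w|)$.*

*(i) Always $|\ln F|,|\ln G|\le C$ and $\sum_Tw(T)F(T[i])=1$.*

*(ii) For every $Q$, we have $\mathbb E\,G(Q[i])=1$.*

*(iii) For every $b\in[0,1]$, one of the rules satisfies $\mathbb E[F(T[i])^{a_b}G(Q[i])^b]\ge e^\eta$ for all $w,T,Q$ with $sim(T,Q)\ge p_1$ and $\sum_{T'}w(T')\,sim(T',Q)\le p_2+\varepsilon$.*

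*Proof.* First fix $b$, and write $a=a_b$. Let $\lambda\ge0$ be a supergradient of $\Psi_{a,b}$ at $p_2+\varepsilon$. For a distribution $\mu$ on $\Sigma$ and positive functions $F,G$, put $\hat F=F/\mathbb E_\mu F$ and

$$\ell_\mu(x,y)=\mathbf 1[x=y]-p_1+\varepsilon-\lambda(\mu(y)-p_2-\varepsilon),$$

$$\Gamma_\mu^{F,G}(x,y)=\hat F(x)^aG(y)^b-bG(y)-(1-b).$$

Consider the compact set of pairs $(\mu,P)$ in which $P$ is a channel on $\Sigma$ with $\mathbb E_P\ell_\mu\ge0$. For each such pair, some $F,G$ satisfy $\mathbb E_P\Gamma_\mu^{F,G}>0$:

- Suppose the first marginal of $P$ is $\mu$. If $P$ were hypercontractive, we would have $\mathbb E_P\ell_\mu\le\Psi_{a,b}(p_2+\varepsilon)-p_1+\varepsilon<0$. So some $F,G$ violate (1), and we scale them to have $\mathbb EG(Y)=1$.
- Otherwise $\Pr_P[X=x]>\mu(x)$ for some $x$. Take $G=1$ and $F=1+\delta\mathbf 1_x$ with small $\delta>0$.

By continuity and compactness, there is a finite set $\mathcal F$ of pairs $(F,G)$ for which $\max_{\mathcal F}\mathbb E_P\Gamma_\mu^{F,G}$ is at least a positive constant on this set. Add the pair $(1,1)$, for which $\Gamma=0$. Since $\ell$ is bounded, some $\eta_0>0$ satisfies

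$$\max_{\mathcal F}\mathbb E_P\Gamma_\mu^{F,G}\ge\eta_0\,\mathbb E_P\ell_\mu\qquad\text{for all }\mu\text{ and }P.$$

For each $\mu$, the minimax theorem now gives a distribution on $\mathcal F$ with $\mathbb E\,\Gamma_\mu^{F,G}(x,y)\ge\eta_0\ell_\mu(x,y)$ for all $x,y$. It is found by a linear program of constant size. Let $\bar G$ be the mean of $G$ under this distribution.

The rule picks $i$ uniformly and computes the distribution $\mu$ of the $i$-th symbol under $w$. With a small constant probability $\delta$, it draws $(F,G)$ as above and outputs $(i,\hat F,G)$. Otherwise it outputs $(i,\,1,\,(1-\delta\bar G)/(1-\delta))$. Properties (i) and (ii) hold by construction.

Conditioned on $i$, with $x=T[i]$ and $y=Q[i]$, the expectation in (iii) equals

$$\delta\,\mathbb E[\hat F(x)^aG(y)^b]+(1-\delta)^{1-b}(1-\delta\bar G(y))^b\ \ge\ 1+\delta\eta_0\ell_\mu(x,y)-O(\delta^2).$$

The average of $\mu(Q[i])$ over $i$ is $\sum_{T'}w(T')\,sim(T',Q)$. Hence the average of $\ell_\mu(T[i],Q[i])$ is at least $\varepsilon$. For small $\delta$, the expectation in (iii) is therefore at least $1+\delta\eta_0\varepsilon/2$.

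Since $\ln F$ and $\ln G$ are bounded, the same rule works with a smaller gain for all $b'$ in a neighborhood of $b$. Finitely many such neighborhoods cover $[0,1]$. ∎

The index cannot know which $b$ a query will need. It guesses the rule and then keeps it long enough to pay for the guess.

To draw a *filter* for $w$, choose one of the $J$ rules uniformly and apply it $K$ times, updating the weights after each step. From now on, $F(T)$ and $G(Q)$ denote the products of the $K$ factors. Thus

$$|\ln F|,|\ln G|\le CK,\qquad \sum_Tw(T)F(T)=1,\qquad \mathbb E\,G(Q)=1. \tag{2}$$

Put $L=(2+\rho_u+\rho_q)CK$, and fix $K$ so large that $\eta K\ge1+\ln\big(J(2L+1)(4L+4)\big)$. Let $N=\lceil e^{2L}\rceil$ and $\kappa_j=1/((4L+4)j)$ for $1\le j\le N$. Then $\sum_j\kappa_j\le1/2$.

Call $w$ *ready* for $Q$ if the strings $T'$ with $sim(T',Q)>p_2$ have total weight more than $\varepsilon e^{-CK}$.

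**Lemma 3.3.** *Suppose $sim(T,Q)\ge p_1$ and $w$ is not ready for $Q$. Draw $N$ independent filters $(F_j,G_j)$ for $w$. Then, for every $b\in[0,1]$,*

$$\mathbb E\,\ln\max_j\ \kappa_jF_j(T)^{a_b}G_j(Q)^b\ \ge\ 1.$$

*Proof.* Put $Z_j=F_j(T)^{a_b}G_j(Q)^b\in[e^{-L},e^L]$. During all $K$ steps of a filter, the strings with $sim(T',Q)>p_2$ have total weight at most $\varepsilon$. If the right rule is chosen, Lemma 3.2(iii) applies at every step. Hence $\mathbb EZ_1\ge e^{\eta K}/J$.

We have $\mathbb EZ_1=e^{-L}+\int_{e^{-L}}^{e^L}\Pr[Z_1\ge t]\,dt$. So some $t\in[e^{-L},e^L]$ satisfies $t\Pr[Z_1\ge t]\ge\mathbb EZ_1/(2L+1)$.

Extend $(Z_j)$ to an infinite independent sequence, and let $j^*$ be the first index with $Z_{j^*}\ge t$. Then $\max_{j\le N}Z_j/j\ge t/j^*$. This also holds if $j^*>N$, because then $t/j^*\le e^{-L}\le Z_1$. By Jensen's inequality,

$$\mathbb E\ln(t/j^*)\ge\ln\big(t\Pr[Z_1\ge t]\big)\ge\eta K-\ln\big(J(2L+1)\big).$$

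The choice of $K$ finishes the proof. ∎

### 3.2 Gap Collision Search

Put $\Lambda=L+\ln(1/\kappa_N)$ and $B=20^{\Lambda^2}$. During construction, each node $v$ has a *share* $\kappa(v)$ of the space and a weight function $w_v$. Neither is stored. The root has share 1 and gives weight 1 to every string.

> **Algorithm 1: Build$(\kappa,w)$**
> 1. Delete each string $T$ with $\kappa\,w(T)^{1+\rho_u}<1/B$. If none remains, return nil.
> 2. Create a node. Let $\bar w$ be $w$ scaled to total weight 1.
> 3. Store pointers to $\lceil3e^{CK}/\varepsilon\rceil$ *pivots*, sampled independently from $\bar w$.
> 4. For $j=1,\dots,N$, draw a filter $(F_j,G_j)$ for $\bar w$. Store $G_j$ and the child Build$(\kappa\kappa_j,\,wF_j)$.

A query starts at the root with score $\sigma=1$.

> **Algorithm 2: Search$(v,\sigma)$**
> 1. If $v$ is nil or $\sigma<1/(Bn^{\rho_q})$, return. Otherwise the query *enters* $v$.
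> 2. If a pivot $T$ of $v$ has $sim(T,Q)>p_2$, output it and stop.
> 3. For $j=1,\dots,N$, call Search on the $j$-th child with score $\sigma\kappa_jG_j(Q)$.

**Theorem 3.4.** *If $p_1>\Psi(p_2)$, then Algorithm 1 takes $O(n^{1+\rho_u})$ time and space. Algorithm 2 enters $O(n^{\rho_q})$ nodes in expectation, even if it never stops early. It solves gap collision search with probability at least $0.85$.*

*Proof.* **Space.** The shares at depth $t$ sum to at most $2^{-t}$, so $\sum_v\kappa(v)\le2$. By (2), the total weight at each node is at most $n$. Every remaining string has weight at least $(B\kappa(v))^{-1/(1+\rho_u)}$. So the number $n_v\ge1$ of remaining strings satisfies

$$n_v\le n_v^{1+\rho_u}\le B\kappa(v)\,n^{1+\rho_u}.$$

Thus $\sum_vn_v\le2Bn^{1+\rho_u}$. A node occupies $O(1)$ words and takes $O(n_v)$ time to build.

**Query time.** Let $\sigma(v)$ be the score of $Q$ at $v$. By (2), the expected total score at depth $t$ is at most $2^{-t}$. Each entered node has score at least $1/(Bn^{\rho_q})$. So at most $2Bn^{\rho_q}$ nodes are entered in expectation.

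**Correctness.** Fix $T^*$ with $sim(T^*,Q)\ge p_1$, and ignore early stopping. Using the weight of $T^*$ before the deletion at $v$, define

$$A_v=\kappa(v)\,w_v(T^*)^{1+\rho_u},\qquad A'_v=\sigma(v)\,w_v(T^*)^{\rho_q},\qquad \Pi_v=A_v^{-\delta}+(A'_v)^{-\delta},$$

where $\delta=\Lambda^{-2}$. At the root, $\Pi=2$. Suppose that $\Pi\le20$ along a path from the root. Then $A_v\ge1/B$ on the path, so $T^*$ is never deleted and the nodes exist. Also $A'_v\ge1/B$ and $w_v(T^*)\le n$, so the query enters them.

We define a walk from the root. It fails as soon as $\Pi_v>20$. Otherwise it succeeds as soon as $\bar w_v$ is ready for $Q$. At any other node, put $b=(A'_v)^{-\delta}/\Pi_v$ and move to the child that maximizes $\kappa_jF_j(T^*)^{a_b}G_j(Q)^b$.

Let $\Delta$ and $\Delta'$ be the resulting increments of $\ln A$ and $\ln A'$. Both lie in $[-\Lambda,\Lambda]$. By the definition of $a_b$,

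$$(1-b)\Delta+b\Delta'=\ln\big(\kappa_jF_j(T^*)^{a_b}G_j(Q)^b\big).$$

By Lemma 3.3, this has conditional expectation at least 1. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$,

$$\mathbb E\,\Pi_{\text{child}}=\Pi_v\,\mathbb E\big[(1-b)e^{-\delta\Delta}+be^{-\delta\Delta'}\big]\le\Pi_v(1-\delta+\delta^2\Lambda^2)=\Pi_v.$$

The walk ends within $O(\log n)$ moves, because shares at least halve and weights are at most $n$. By optional stopping, it fails with probability at most $2/20$. If it succeeds, the query enters a ready node. The pivots of that node played no part in the walk, so they all miss with probability at most $e^{-3}<0.05$. ∎

## 4 The SCT-LSH Scheme

Assume $p_1>\Psi(p_2)$. By Lemma 2.5, we can choose $\varepsilon_0>0$ with $p_1-\varepsilon_0>\Psi(p_2+2\varepsilon_0)$. Let $|\Sigma|=\lceil1/\varepsilon_0\rceil$ and $m=\lceil\varepsilon_0^{-2}\ln(20n)\rceil$.

**Indexing Phase.** Draw $h_1,\dots,h_m$ from $\mathcal H$, together with independent universal hash functions $g_1,\dots,g_m$ into $\Sigma$. Represent each object by the string $H(o)=[g_1(h_1(o)),\dots,g_m(h_m(o))]$. Build an SCT on these strings with thresholds $p_1-\varepsilon_0$ and $p_2+2\varepsilon_0$.

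**Query Phase.** Run Algorithm 2 on $H(q)$. If it outputs the string of an object $o$, compute $Dist(o,q)$. Return $o$ if this distance is at most $cR$.

The scheme uses the family only by sampling and evaluating its functions.

## 5 Theoretical Analysis

### 5.1 Quality Guarantee

**Theorem 5.1.** *Let $p_1>\Psi(p_2)$. With any $(R,cR,p_1,p_2)$-sensitive family, SCT-LSH solves $(R,c)$-NNS with probability at least $0.8$. Indexing takes $O(n^{1+\rho_u})$ time and space and $O(n\log n)$ hash evaluations. A query takes $O(n^{\rho_q}\log n)$ expected time, $O(\log n)$ hash evaluations, and at most one distance computation.*

*Proof.* Fix an object $o^*$ within distance $R$ of $q$. At each position, $H(o^*)$ agrees with $H(q)$ with probability at least $p_1$. For an object beyond distance $cR$, this probability is at most $p_2+\varepsilon_0$. By Hoeffding's inequality and a union bound, with probability at least $0.95$, the string of $o^*$ has similarity at least $p_1-\varepsilon_0$ and every far string has similarity at most $p_2+2\varepsilon_0$. Now apply Theorem 3.4. Each entered node costs $O(m)$ time. ∎

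### 5.2 The Hardest LSH Family

We now evaluate the threshold. The channels in Definition 2.4 may have any alphabet and skewed, unequal marginals, and they may differ from one another. We show that all their symbols can be merged into a single symmetric $2\times2$ table.

Fix $0<a,b<1<a+b$. A *table* is a triple $(\mu,\nu,\omega)\in[0,1]^3$ with $\omega\le\min(\mu,\nu)$. It *passes* if, for all $r,s\ge1$,

$$1+\mu(r^a-1)+\nu(s^b-1)+\omega(r^a-1)(s^b-1)\ \le\ (1+\mu(r-1))^a(1+\nu(s-1))^b. \tag{3}$$

If $\mu,\nu,\omega$ are the probabilities of an event about $X$, an event about $Y$, and their intersection, then (3) is (1) for $F\in\{1,r\}$ and $G\in\{1,s\}$. By Jensen's inequality, (3) holds when $r=1$, when $s=1$, or when $\omega\le\mu\nu$.

For $0<p<1$, the table $(p,p,p\omega)$ passes exactly when $\omega\le\Phi_{a,b}(p)$, where

$$\Phi_{a,b}(p)=\inf_{r,s>1}\frac{(1-p+pr)^a(1-p+ps)^b-1-p(r^a-1)-p(s^b-1)}{p(r^a-1)(s^b-1)}.$$

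We have $p\le\Phi_{a,b}(p)\le p^{a+b-1}<1$. The upper bound comes from $r=s\to\infty$.

**Lemma 5.2 (Merging).** *Let $0<p<1$. Suppose finitely many tables $(\mu_i,\nu_i,\omega_i)$ pass, and that numbers $t_i>0$ satisfy*

$$\sum_it_i\mu_i\le1,\qquad\sum_it_i\nu_i\le1,\qquad\sum_it_i\mu_i\nu_i\le p.$$

*Put $\bar\omega=\sum_it_i\omega_i$. Then the table $(p,p,p\bar\omega)$ passes.*

*Proof.* Note that $\bar\omega\le1$. Discard the tables with $\mu_i\nu_i=0$, for which $\omega_i=0$. If none remains, the claim is clear. For a table and $r,s>1$, write

$$U=\ln(1+\mu(r-1)),\qquad V=\ln(1+\nu(s-1)),\qquad W=aU+bV.$$

Suppose that $(p,p,p\bar\omega)$ violates (3) at some $r,s>1$.

**Step 1: we may assume $W\ge\max(U,V)$.** By symmetry, let $U\le V$. If $W\ge V$, there is nothing to do. Otherwise $aU<(1-b)V$. Divide (3) by $s^b$ and regard both sides as functions of $s^{-b}$. The left side is affine, with slope

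$$1-\nu+(\mu-\omega)(r^a-1)\ge1-\nu.$$

The right side has derivative $(1-\nu)e^{aU-(1-b)V}$. So the violation persists as $s$ decreases, until $aU=(1-b)V$. At that point $W=V>U$, because $a>1-b$.

Fix the resulting ratios $\xi=U/W$ and $\zeta=V/W$. They lie in $(0,1]$ and satisfy $a\xi+b\zeta=1$.

**Step 2: concave coordinates.** For $0<\gamma\le1$ and $x,y>0$, put

$$M_\gamma(x,y)=\frac{y}{(1+y/x)^\gamma-1}=x\,\psi_\gamma(y/x),\qquad \psi_\gamma(u)=\Big(\gamma\int_0^1(1+tu)^{\gamma-1}dt\Big)^{-1}.$$

We have $\psi_1=1$. For $\gamma<1$, consider the power mean with exponent $\gamma-1<0$ of the affine functions $1+tu$. It is concave in $u$, and $\gamma\psi_\gamma$ is its $(1-\gamma)$-th power. Hence $\psi_\gamma$ is concave and increases strictly from $1/\gamma$ to $\infty$.

It follows that $M_\gamma$ is concave, homogeneous of degree one, and at least $x$. A positive concave function on the quadrant is nondecreasing in each variable. Therefore

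$$\tau(x,\pi,\nu)=M_a(M_\xi(x,\pi),\nu),\qquad \tau'(x,\pi,\mu)=M_b(M_\zeta(x,\pi),\mu)$$

are concave, homogeneous of degree one, nondecreasing, and at least $x$. In particular, they are superadditive.

Take any table with $\pi=\mu\nu>0$ and any $x>0$. Choose $r,s$ so that $U=\xi\ln(1+\pi/x)$ and $V=\zeta\ln(1+\pi/x)$. Then $e^W=1+\pi/x$ and $M_\xi(x,\pi)=\nu/(r-1)$. Hence $\tau=\nu/(r^a-1)$, and likewise $\tau'=\mu/(s^b-1)$. Inequality (3) becomes

$$\omega\le\frac{\tau\tau'}{x}-\tau-\tau'. \tag{4}$$

The violating pair from Step 1 has this form. By homogeneity, we may divide its inequality by $p$. So there is $x_0>0$ such that

$$\bar\omega>\frac{\tau_0\tau_0'}{x_0}-\tau_0-\tau_0',\qquad\text{where }\tau_0=\tau(x_0,p,1),\quad\tau'_0=\tau'(x_0,p,1). \tag{5}$$

**Step 3: one test for each table.** For the $i$-th table,

$$\frac{\tau}{x}=\psi_\xi(\pi_i/x)\,\psi_a\big(\nu_i/M_\xi(x,\pi_i)\big),$$

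and similarly for $\tau'$. As $x$ grows from $0$ to $\infty$, the ratio $\tau\tau'/x^2$ therefore decreases continuously and strictly from $\infty$ to $1/(ab\xi\zeta)$. This limit does not depend on $i$.

For each $\chi>1/(ab\xi\zeta)$, let $x_i$ be the point at which the ratio equals $\chi$. Each $x_i$ moves continuously from $\infty$ to $0$ as $\chi$ grows. So we can choose $\chi$ with $\sum_it_ix_i=x_0$.

Let $\tau_i,\tau_i'$ be the corresponding values, and put $\bar\tau=\sum_it_i\tau_i$ and $\bar\tau'=\sum_it_i\tau'_i$. The Cauchy–Schwarz inequality gives $\bar\tau\bar\tau'\ge\chi x_0^2$. Summing (4), we get

$$\bar\omega\le\chi x_0-\bar\tau-\bar\tau'\le\frac{(\bar\tau-x_0)(\bar\tau'-x_0)}{x_0}-x_0.$$

By Step 2, $x_0\le\bar\tau\le\tau_0$ and $x_0\le\bar\tau'\le\tau_0'$. So the last expression is at most the right side of (5), a contradiction. ∎

**Theorem 5.3.** *Let $0<a,b<1<a+b$. Then $\Psi_{a,b}(p)\le\Phi_{a,b}(p)$ for all $0<p<1$. If $p=1/k$ for an integer $k$, then equality holds and is attained by a symmetric channel on $k$ symbols. If $p\ge1/2$, then both sides equal $p+(1-p)\theta_{a,b}$.*

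*Proof.* Each symbol $i$ of a hypercontractive channel gives a passing table $(\mu(i),\nu(i),P(i,i))$. Apply Lemma 5.2 to all symbols of all the channels $P_j$, giving weight $t_j$ to each symbol of $P_j$. This proves the inequality.

**The case $p=1/k$.** Write $\Phi_{a,b}(p)=\theta+(1-\theta)p$ with $0\le\theta<1$. For $u\in[p,1)$, consider the table

$$B_u=\big(u,\ u,\ u(\theta+(1-\theta)u)\big).$$

By definition, $B_p$ passes. The table $(1,1,1)$ passes too. Merge these two with weights $t/p$ and $1-t$, where $u=tp+1-t$. Lemma 5.2 shows that every $B_u$ passes.

The channel $N_{k,\theta}$ has $col=p$ and $agr=\Phi_{a,b}(p)$, so it remains to verify (1) for it. For $\theta=0$ this is Jensen's inequality. Otherwise, maximize $\mathbb E[F^aG^b]$ over nonnegative $F,G$ of mean 1. By the equality case of Hölder's inequality, a maximizer satisfies

$$F^{1-a}\propto\theta G^b+(1-\theta)\mathbb EG^b,\qquad G^{1-b}\propto\theta F^a+(1-\theta)\mathbb EF^a.$$

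Thus $F$ and $G$ are positive, and each of $\ln F(i)$ and $\ln G(i)$ is an increasing, strictly convex function of the other. The composition of these two functions is strictly convex, so it has at most two fixed points.

Hence either $F$ and $G$ are constant, or each takes two values, with the larger values on the same set of $j<k$ symbols. In the second case, (1) is an instance of (3) for $B_{j/k}$. So the maximum is 1.

**The case $p\ge1/2$.** Mixing the channel of Fact 2.3(ii) with a constant channel $X=Y$ gives $\Psi_{a,b}(p)\ge p+(1-p)\theta_{a,b}$.

Conversely, suppose that $(p,p,p^2+\theta p(1-p))$ passes. Put $r=1+\delta u$ and $s=1+\delta v$ in (3). The terms of order $\delta^2$ give

$$2\theta ab\,uv\le a(1-a)u^2+b(1-b)v^2\qquad\text{for all }u,v>0.$$

Hence $\theta\le\theta_{a,b}$. ∎

### 5.3 Space and Time Complexities

For $0<\rho<1$ and $z=(1-p)/p$, define

$$\phi_\rho(p)=\frac{1-2p}{p\,(z^{1+\rho}-1)}\quad\text{if }p<\tfrac12,\qquad\qquad \phi_\rho(p)=p+(1-p)\frac{1-\rho}{1+\rho}\quad\text{if }p\ge\tfrac12.$$

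As $\rho$ grows, $\phi_\rho(p)$ decreases strictly from 1 to $p$. Solving $\phi_\rho(p_2)=p_1$ gives $\rho=\rho^*$. For $p<1/2$ we can also write

$$\phi_\rho(p)=p+(1-p)\,\frac{\sinh(\frac{1-\rho}2\ln z)}{\sinh(\frac{1+\rho}2\ln z)}. \tag{6}$$

**Corollary 5.4.** *Let $0<\rho<1$, $0<\alpha\le1$, and $(\rho_u,\rho_q)=(\alpha\rho,\,1-\alpha(1-\rho))$. Then $\Psi(p)\le\phi_\rho(p)<p^\rho$ for $0<p<1$. If $\alpha=1$, then $\Psi(p)=\phi_\rho(p)$ for $p\ge1/2$ and at each $p=1/k$. Between consecutive points $1/k$, $\Psi$ is then at least the linear interpolation of these values.*

*Proof.* By Lemma 2.5, only proper $b$ matter. Here $a_b+b-1=\alpha\rho+(1-\alpha)b$, and $a_b<1$ forces $b>\rho$. So $\rho':=a_b+b-1$ lies in $[\rho,1)$. It suffices to show $\Phi_{a,b}\le\phi_{\rho'}$ for $a=a_b$.

For $p\ge1/2$, note that $\theta_{a,b}^2=1-\rho'/(ab)$. For fixed $\rho'$, this is largest at $a=b$, where $\theta_{a,b}=(1-\rho')/(1+\rho')$.

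For $p<1/2$, let $\omega=\Phi_{a,b}(p)$. Apply (3) to $(p,p,p\omega)$ with $r=s=z^2$. Since $1+p(z^2-1)=z$, the right side is $Z=z^{1+\rho'}$. Since $z^{2a}+z^{2b}\ge2Z$, the left side is

$$1-2p+p\omega+p\omega Z^2+p(1-\omega)(z^{2a}+z^{2b})\ \ge\ 1+2p(Z-1)+p\omega(Z-1)^2.$$

Hence $p\omega(Z-1)\le1-2p$, that is, $\omega\le\phi_{\rho'}(p)$.

For $\alpha=1$, take $b=a_b=(1+\rho)/2$. The lower bounds on $\Psi$ follow from Fact 2.3(ii) and (iii), equation (6), and the concavity of $\Psi_{b,b}$.

It remains to compare $\phi_\rho(p)$ with $p^\rho$. For $p<1/2$, the claim is equivalent to $(1-p)^t-p^t>1-2p$ at $t=1+\rho$. Equality holds at $t=1$ and $t=2$. The left side first increases and then decreases in $t$, so the claim follows. On $[1/2,1]$, the function $\phi_\rho$ is linear and $p^\rho$ is concave. They agree at $p=1$, and $1/(1+\rho)<2^{-\rho}$ at $p=1/2$. ∎

Thus the LCCS-LSH trade-off for $0<\alpha\le1$ holds with any $\rho\in(\rho^*,1)$ in place of $\rho_0$. Table 1 compares the exponents.

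**Table 1: Exponents at $\rho_u=\rho_q$.**

| $(p_1,p_2)$ | E2LSH and LCCS-LSH, $\rho_0$ | One-bit hashing with [4], $\rho_1$ | SCT-LSH and lower bound, $\rho^*$ |
|---|---|---|---|
| $(1/2,\,1/3)$ | 0.631 | 0.600 | **0.585** |
| $(1/2,\,1/4)$ | 0.500 | 0.500 | **0.465** |
| $(4/5,\,1/5)$ | 0.139 | 0.143 | **0.124** |
| $(1/2,\,1/10)$ | 0.301 | 0.385 | **0.289** |

When $1/p_2$ is not an integer, Corollary 5.4 brackets the threshold. For example, $\rho_u=\rho_q=1/2$ gives $0.594<\Psi(0.4)<0.598$.

We next consider indexes of near-linear size, the regime of C2LSH. Let $D(\cdot\|\cdot)$ denote binary relative entropy.

**Corollary 5.5.** *Let $\theta=(p_1-p_2)/(1-p_2)$ and $p_2<t<1$. Theorem 5.1 applies to every $\rho_u>0$ and every*

$$\rho_q>1-\frac{D(\theta t+(1-\theta)p_2\,\|\,p_2)}{D(t\,\|\,p_2)}.$$

*Proof.* View $(p_2,p_2,p_1p_2)$ as the law of two bits $X,Y$. Change $\Pr[X=1]$ to $t$, keeping the law of $Y$ given $X$. Then $\Pr[Y=1]$ becomes $\theta t+(1-\theta)p_2$. Let $F,G$ be the densities of the new marginals with respect to the old ones, and let $D_X,D_Y$ be the corresponding relative entropies. Both densities are increasing and have mean 1. For proper $b$, Jensen's inequality gives

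$$\ln\mathbb E[F^{a_b}G^b]=\ln\mathbb E_{\text{new}}[F^{a_b-1}G^b]\ge(a_b-1)D_X+bD_Y\ge b\big((\rho_q-1)D_X+D_Y\big)>0.$$

So the table violates (3), and Theorem 5.3 yields $\Psi(p_2)\le p_1$. The hypothesis also holds for a slightly smaller $p_1$, so the inequality is strict. ∎

For $(p_1,p_2)=(1/2,1/10)$, taking $t=0.7$ allows $\rho_q=0.755$. One-bit hashing with [2] gives $1-\theta^2\approx0.802$.

### 5.4 Lower Bound

Our model lets the index depend arbitrarily on the data. It limits only how complicated the set of queries reaching a single node can be. Some such limit is necessary, since binary search over Voronoi cells would otherwise answer every query [5].

**Definition 5.6 (Search Graph).** A *search graph scheme with description length $\beta$* has two stages.

1. Before seeing the data, it chooses a class $\mathcal A$ of at most $e^\beta$ sets of queries, called *regions*. It also chooses a list of *roots*, each with a region. These choices may be random.
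2. Given the data, it builds any directed acyclic graph whose sources are the roots. Each node $v$ has a region $A_v\in\mathcal A$ and holds at most one object. The region of a non-root is contained in the union of the regions of its predecessors.

A query *reaches* $v$ if it lies in $A_v$, and it must answer with an object held by a reached node. Let $\deg v$ be the out-degree of $v$. The *size* of the graph is $\sum_v(1+\deg v)$. The *cost* of a query is the same sum over the nodes it reaches.

With buckets as roots and lists as paths, the model contains E2LSH, its multi-probe variants, C2LSH, and LCCS-LSH with a fixed threshold on the match length. It also contains the list-of-points model of [2].

SCT-LSH is a search graph scheme with $\beta=O(\log^3n)$. Indeed, each $\ln\sigma(v)$ is a linear function of the $m|\Sigma|$ bits that encode $H(q)$. There are $2^{O(m^2)}$ threshold functions of these bits, and a region is an intersection of $O(\log n)$ of them. Pivots become extra children.

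**Theorem 5.7.** *Let $p_1<\Psi(p_2)$ and $\beta\ge\ln n$. There is a metric space with an $(R,cR,p_1,p_2)$-sensitive family for which the following holds. Suppose a search graph scheme with description length $\beta$ solves $(R,c)$-NNS with probability at least $1/4$. Suppose its expected size is at most $\mathsf S$ and its expected cost is at most $\mathsf T$, for every dataset and query. Then*

$$\mathsf S=\Omega(n^{1+\rho_u}/\beta)\qquad\text{or}\qquad\mathsf T=\Omega(n^{\rho_q}/\beta).$$

*Proof.* **The instance.** Choose $b$ with $p_1<\Psi_{a,b}(p_2)$, where $a=a_b$. By Lemma 2.5, $b$ is proper. Take a mixture of channels that witnesses this inequality. Mix in a little of a channel with different constant symbols, and make the weights rational. The average of $agr$ is then above $p_1$, and the average of $col$ is below $p_2$.

Let $P$ be the product of $m$ channels taken in these proportions, and let $\mu,\nu$ be its marginals. By Fact 2.3(i), all sets $E,A$ of strings satisfy

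$$\Pr\nolimits_P[X\in E,\ Y\in A]\le\mu(E)^a\nu(A)^b. \tag{7}$$

Use Hamming distance on strings of length $m$, with $R=(1-p_1)m$ and $cR=(1-p_2)m$. Reading a random position is an $(R,cR,p_1,p_2)$-sensitive family.

Draw $n$ objects independently from $\mu$. Pick one of them, $o^*$, uniformly, and draw $q$ from $P$ conditioned on $X=o^*$. Let $m$ be a large constant times $\log n$. By Hoeffding's inequality, with probability $1-o(1)$, the object $o^*$ is within distance $R$ of $q$ and is the only valid answer.

**Few objects favor a region.** Put $\gamma=\beta/n$. For $A\in\mathcal A$, let

$$E_A=\big\{x\in\mathrm{supp}\,\mu:\ \Pr\nolimits_P[Y\in A\mid X=x]>\gamma^{a-1}\nu(A)^b\big\}.$$

Inequality (7) implies $\mu(E_A)\le\gamma$. By the Chernoff bound, $E_A$ contains more than $8\beta$ objects with probability at most $2^{-8\beta}$. So with probability $1-o(1)$, every $E_A$ contains at most $8\beta$ objects.

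**Counting successes.** If the answer is $o^*$, then a path of reached nodes leads from a root to a node that holds $o^*$. Following this path, we see that one of two events occurs.

1. Some reached root $v$ has $o^*\in E_{A_v}$.
2. Some reached node $v$ has $o^*\notin E_{A_v}$, and either $v$ holds $o^*$ or $o^*\in E_{A_{v'}}$ for a child $v'$.

The roots are independent of $(o^*,q)$, which has law $P$. Given the roots, (7) bounds the probability of the first event by $\gamma^a\sum_{\text{roots}}\nu(A_v)^b$.

For the second event, fix the data and the graph, and assume that every $E_A$ contains at most $8\beta$ objects. At most $8\beta(1+\deg v)$ objects qualify at $v$. Each is chosen as $o^*$ with probability $1/n$. The query then reaches $v$ with probability at most $\gamma^{a-1}\nu(A_v)^b$. So the second event has probability at most $8\gamma^a\sum_v(1+\deg v)\nu(A_v)^b$.

Now $\sum_v(1+\deg v)\nu(A_v)$ is the mean cost of an independent query drawn from $\nu$. Hölder's inequality therefore gives

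$$\mathbb E\sum_v(1+\deg v)\nu(A_v)^b\le\mathsf S^{1-b}\mathsf T^b.$$

Altogether, $1/4-o(1)\le9(\beta/n)^a\,\mathsf S^{1-b}\mathsf T^b$. Since $a=(1-b)(1+\rho_u)+b\rho_q<1$, the theorem follows. ∎

*Proof of Theorem 1.1.* For part 1, apply Corollary 5.4 and Theorem 5.1 with an exponent strictly between $\rho^*$ and $\min(\rho,1)$. This absorbs the logarithmic factor.

For part 2, Corollary 5.4 gives $\phi_{\rho_0}(p_2)<p_2^{\rho_0}=p_1$, so $\rho^*<\rho_0$. For $p_2<1/2$, the ratio in (6) is less than $(1-\rho)/(1+\rho)$, because $\sinh(x)/x$ is increasing. Hence $\phi_{\rho_1}(p_2)<p_1$, and $\rho^*<\rho_1$.

For part 3, take $\rho_u=\rho_q=\rho$ with any $0<\rho<\rho^*$. Then $p_1<\phi_\rho(p_2)=\Psi(p_2)$, so Theorem 5.7 applies. ∎

## 6 Related Work

Earlier improvements to LSH fall into two categories.

The first keeps the hash family as a black box. Besides the frameworks in Section 1, Christiani [8] gives space-time trade-offs for a given family of filters. McCauley [19] compresses LSH tables by function inversion, and Dinur, Golovnev, Yan, and Zhu [12] refine that approach. Function inversion lies outside Definition 5.6, and Theorem 5.7 does not limit it.

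The second exploits a particular space or distribution. Andoni and Razenshteyn [4], and later Andoni, Laarhoven, Razenshteyn, and Waingarten [2], reduce worst-case Euclidean and Hamming data to random data by clustering. For $p_2\ge1/2$, our exponents also follow from their work by one-bit hashing. Christiani and Pagh [10] use branching filters for set similarity. Dubiner [13] studies bucketing for product distributions through information quantities.

The closest work is that of Ahle and Knudsen [1], who connect data-independent filters for sets with hypercontractivity. The expression $\rho^*$ already arises from their filters on random sets of density $p_2$. What is new here is that this exponent can be attained with every LSH family on every dataset.

Several of our tools have earlier sources. Pivots in an LSH tree appear in [6], and minimax constructions of data-dependent partitions appear in [3]. The query procedure resembles sequential decoding [14]. The harmonic shares in Lemma 3.3 follow the idea of rejection sampling in channel simulation [16]. The reduction to two-valued extremizers in Theorem 5.3 is in the spirit of Wolff [24]. Our lower bound builds on the hypercontractive method of [2, 20] and the description-length restriction of [5].

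## 7 Conclusion

We gave a family-independent search framework that improves the classical LSH exponent for all fixed $p_1>p_2$ and is optimal among search graphs along its whole trade-off. When $1/p_2$ is an integer, the merging lemma identifies uniformly random strings as the hardest input.

Three limitations remain. For $p_2<1/2$ with $1/p_2$ not an integer, the threshold $\Psi$ is exact, but we only bracket its value in closed form. The lower bound concerns search graphs and does not cover arbitrary data structures. Finally, our constants come from a compactness argument and may be very large, so we make no claim about practical performance.
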